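\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\eff}{eff}

\begin{document}

\title[Distribution-Free Subsampling for Polynomial Regression]
{Distribution-Free Subsampling Design for Polynomial Regression of Arbitrary Degree in one Covariate}
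\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To fit a straight line, information-based optimal subdata selection (IBOSS) keeps the units in the two tails of the covariate. Reuter and Schwabe (2023) added a central block for quadratic regression and left the extension to higher degrees open. For degree $q$ we construct a design which selects $q+1$ intervals one after the other and never revises a choice. Its $D$-efficiency exceeds $1/27$ for every degree, every subsampling proportion and every continuous distribution of the covariate with a finite moment of order $2q$. The same bound holds for every data set without ties if the subsample size is a multiple of $q+1$, and it extends to complete Chebyshev models with intercept. For $q\ge2$ no rule based on ranks alone has such a guarantee. For a covariate with a density, symmetric in the quadratic case, we find the exact worst-case efficiencies in linear and quadratic regression, which are about $0.943$ and $0.874$. The method also shows that the first $q+1$ Leja points of any compact subset of the real line attain the maximal Vandermonde determinant up to a factor $2^q$.
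\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

When a data set is too large to be analyzed in full, or when responses are costly, a model has to be fitted to a subsample. The subsample may be drawn at random with unequal probabilities, as in algorithmic leveraging \citep{ma2015}. It may also be selected by a deterministic rule. The best known rule of the second kind is the IBOSS method of \cite{wang2019}, which in simple linear regression takes half of the subsample from each tail of the covariate. The benchmark for both kinds is the optimal design bounded by the distribution of the covariate, see \cite{wynn1977}, \cite{fedorov1989} and \cite{sahm2001}.

For polynomial regression of degree $q$, \cite{reuter2023} show that the $D$-optimal subsampling design is supported on at most $q+1$ intervals, whose boundaries solve a system of non-linear equations. For $q=2$ they also propose a rule of IBOSS type, which takes one third of the subsample from each tail and one third from the center. These simple rules have efficiencies above $0.97$ in all of their examples. Two questions are left open there: how the quadratic rule behaves for asymmetric distributions, and how the method can be extended to higher degrees.

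For a fixed model and a fixed subsampling proportion the optimum can be approached iteratively. \cite{pronzato2021} give a sequential procedure which is asymptotically optimal, and \cite{yang2026} give a convergent algorithm for general models. Less is known about rules which, like IBOSS, stop after one selection step per parameter. For subsamples of the minimal size $p$, the number of parameters, \cite{harman2020} prove that the greedy method of \cite{galil1980} has efficiency at least $1/p$. They leave the analysis of versions that select whole batches to further research. In polynomial regression the natural greedy points are those of \cite{leja1957}. For them Hadamard's inequality again gives $1/p$.

In this paper we extend IBOSS to every degree and prove a guarantee that does not deteriorate with the degree. The design starts from the two tails and adds one interval for each further parameter. It coincides with IBOSS for $q=1$, and with the rule of \cite{reuter2023} for $q=2$ and a symmetric density. Our main result, Theorem~\ref{th:main}, states that its $D$-efficiency exceeds $1/27$. This holds for all continuous distributions with the necessary moments, and for all data without ties when the subsample size is a multiple of $q+1$. Skewness, heavy tails, gaps and outliers are allowed. The constant is a worst-case bound, and we do not claim that it is sharp.

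The proof exchanges the points of a competing design, one at a time, for the greedy choices. In ultrametric spaces such an exchange loses nothing, so that greedy selection is optimal there \citep{bhargava1997,grinberg2021}. On the real line we bound the loss in each exchange by means of an inequality of \cite{erdos1940} for adjacent Lagrange polynomials. A further argument passes from points to intervals. For single points the result appears to be new as well. It determines the second-order term of the logarithmic energy of Leja points on an interval. To our knowledge this term was known only for the circle, where Leja sequences are explicit \citep{lopez2015,bilyk2023}.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:design} shows that ranks are not enough and contains the construction and the main theorem. Section~\ref{sec:low} gives sharp constants for linear and quadratic regression. Section~\ref{sec:saturated} treats subsamples of minimal size, and Section~\ref{sec:efficiency} treats small proportions under log-concave distributions. We close with some remarks in Section~\ref{sec:discussion}. All proofs are collected in the Appendix.

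\section{Model Specification}
\label{sec:model}

The response of unit $i=1,\dots,n$ depends on a single covariate $X_i$ through
\[
Y_i=\f(X_i)^\top\boldsymbol\beta+\varepsilon_i ,\qquad \f=(f_0,\dots,f_q)^\top ,
\]
with $p=q+1\ge2$ parameters. The errors are uncorrelated, have mean zero and equal variance, and are independent of the covariates. Our main interest is in polynomial regression, $f_k(x)=x^k$, but the main theorem needs only the following property.

Functions $u_0,\dots,u_q$ on a set $\Omega\subseteq\R$ form a \emph{complete Chebyshev system} if
\begin{equation}
\label{eq:chebyshev}
\det\bigl(u_k(x_i)\bigr)_{i,k=0,\dots,j}>0
\quad\text{for all } j\le q \text{ and all } x_0<\dots<x_j \text{ in }\Omega .
\end{equation}
For the monomials these are Vandermonde determinants. Further examples are $x^{\lambda_k}$ on $(0,\infty)$ and $e^{\lambda_kx}$ on $\R$, where $0=\lambda_0<\dots<\lambda_q$ \citep{karlin1966}.

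We write $\Prob_X$ for the distribution of the covariate and $\alpha\in(0,1)$ for the proportion of units to be selected.

\begin{assumption}
\label{ass:model}
The functions $f_0=1,f_1,\dots,f_q$ are continuous, square integrable with respect to $\Prob_X$, and form a complete Chebyshev system on an interval $J$ with $\Prob_X(J)=1$. Moreover, either
\begin{itemize}
\item[(a)] $\Prob_X$ has a continuous distribution function, or
\item[(b)] $\Prob_X$ is the empirical distribution of $n$ distinct values, and $\alpha n/p$ is an integer.
\end{itemize}
\end{assumption}

Case (a) contains the setting of \cite{reuter2023}. In case (b) the design is computed from the observed values of the covariate, and nothing is assumed about how they were generated.

\section{Subsampling Design}
\label{sec:design}

A subsampling design is a measure $\xi\le\Prob_X$ of mass $\alpha$. A unit is accepted with probability $\diff\xi/\diff\Prob_X$, evaluated at its covariate. The information matrix of $\xi$ is $\M(\xi)=\int\f\f^\top\diff\xi$. By weak-$*$ compactness of the set of acceptance probabilities there is a $D$-optimal design $\xi^*$, which maximizes $\det\M(\xi)$. The $D$-efficiency of $\xi$ is
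\[
\eff(\xi)=\left(\frac{\det\M(\xi)}{\det\M(\xi^*)}\right)^{1/p}.
\]
In case (b) every subset of $\alpha n$ units is a subsampling design. Lower bounds for $\eff(\xi)$ therefore also hold relative to the best such subset.

IBOSS and the quadratic rule of \cite{reuter2023} use only the ranks of the covariate. In general, a \emph{rank-based rule} is a measurable function $\pi\colon(0,1)\to[0,1]$ with integral $\alpha$. It accepts a unit with probability $\pi(F(x))$, where $F$ is the distribution function of the covariate. The first result explains why a general extension of IBOSS cannot be of this form.

\begin{theorem}
\label{th:ranks}
In polynomial regression of degree $q\ge2$ there is a constant $C_q$ with the following property. For every $\alpha$ and every rank-based rule there is a density with bounded support under which the efficiency of the rule is at most $C_q\,\alpha^{(q-1)/(q+1)}$.
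\end{theorem}

The values of the covariate must therefore enter the selection. We rescale the distribution to
\[
\mu=\frac p\alpha\Prob_X ,
\]
so that the budget consists of $p$ units of mass. We choose disjoint intervals $B_0,\dots,B_q$, called blocks. Each block $B_j$ is represented by a weighted integral $L_j$ over that block.

\medskip
\noindent\emph{Steps $0$ and $1$.} Let $B_0=J\cap[a,\infty)$ and $B_1=J\cap(-\infty,b]$ be tails with $\mu(B_0)=\mu(B_1)=1$. Put $L_j(h)=\int_{B_j}h\diff\mu$ for $j=0,1$.

\smallskip
\noindent\emph{Step $j=2,\dots,q$.} Subtract from $f_j$ a linear combination of $f_0,\dots,f_{j-1}$ such that the residual $r_j$ satisfies
\begin{equation}
\label{eq:residual}
L_0(r_j)=\dots=L_{j-1}(r_j)=0 .
\end{equation}
Among all intervals $B\subseteq J$ that are disjoint from $B_0,\dots,B_{j-1}$ and satisfy $\mu(B)\le1$, let $B_j$ maximize $\int_Br_j^2\diff\mu$. Put
\begin{equation}
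\label{eq:functional}
\gamma_j=\Bigl(\int_{B_j}r_j^2\diff\mu\Bigr)^{1/2},
\qquad
L_j(h)=\frac1{\gamma_j}\int_{B_j}h\,|r_j|\diff\mu .
\end{equation}

\medskip
Lemma~\ref{lem:construction} shows that all steps can be carried out. The \emph{greedy design} $\xi^G$ accepts all units in $B_0\cup\dots\cup B_q$. A block has mass less than one only if it exhausts the space between two earlier blocks. Any budget left over for this reason may be spent arbitrarily. If a maximizer is not unique, any of them may be taken.

\begin{theorem}
\label{th:main}
Under Assumption~\ref{ass:model}, for every $q\ge1$ and every $\alpha\in(0,1)$,
\[
\eff(\xi^G)\ \ge\ \left(4^{\max(q-2,0)}\binom{3p-1}{p}\right)^{-1/p}\ >\ \frac1{27}.
\]
\end{theorem}

For observed data the blocks consist of consecutive order statistics, and $B_j$ is found from moving sums of $r_j^2$. The residuals are updated as in Gaussian elimination. After sorting, the whole construction takes $O(np^2)$ arithmetic operations.

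The blocks depend on $\alpha$ and $q$ only through the block size $\alpha/p$. Hence the designs are nested. If the degree has to be raised after the responses have been observed, one further block is added, and Theorem~\ref{th:main} applies to the enlarged subsample as long as Assumption~\ref{ass:model} holds for the enlarged model and the new proportion is below one.

\section{Subsampling for Linear and Quadratic Regression}
\label{sec:low}

In linear regression $\xi^G$ is the IBOSS design. In quadratic regression with a symmetric density the residual is $r_2(x)=x^2-c$, and $|r_2|$ decreases in $|x|$ between the two tails. Thus $B_2$ is the central interval of probability $\alpha/3$, and $\xi^G$ is the design proposed by \cite{reuter2023}. The next theorem gives the exact worst case behind the high efficiencies that they found numerically.

\begin{theorem}
\label{th:low}
Let the covariate have a density and a finite moment of order $2q$.
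\begin{itemize}
\item[(i)] In linear regression, $\eff(\xi^G)\ge(8/9)^{1/2}\approx0.943$.
\item[(ii)] In quadratic regression with a symmetric density, $\eff(\xi^G)\ge(2/3)^{1/3}\approx0.874$.
\end{itemize}
For each $\alpha\le3/4$ both constants are best possible.
\end{theorem}

For an asymmetric distribution the third block of $\xi^G$ is located by the vertex of the parabola $r_2$, which may be far from the median. Example~\ref{ex:exponential} shows that this difference matters.

\section{Saturated Subsampling}
\label{sec:saturated}

When every block is a single point, the constant improves and no intercept is needed. Let $u_0,\dots,u_q$ be a complete Chebyshev system on a set $\Omega\subseteq\R$ with at least $p$ points, and write
\[
D(x_0,\dots,x_q)=\bigl|\det\bigl(u_k(x_i)\bigr)_{i,k=0,\dots,q}\bigr| .
\]
We call $z_0,\dots,z_q\in\Omega$ a \emph{greedy sequence} if, for each $j$, the point $z_j$ maximizes $|\det(u_k(z_i))_{i,k=0,\dots,j}|$ given $z_0,\dots,z_{j-1}$.

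\begin{theorem}
\label{th:saturated}
Every greedy sequence satisfies
\[
D(y_0,\dots,y_q)\le2^qD(z_0,\dots,z_q)\qquad\text{for all }y_0,\dots,y_q\in\Omega .
\]
For each $q$ the factor $2^q$ is best possible, already for heteroscedastic polynomial regression, $u_k(x)=\omega(x)x^k$ with $\omega>0$, on finite sets.
\end{theorem}

The uniform design on a greedy sequence thus has efficiency greater than $1/4$ relative to every design on $p$ points. Some condition like \eqref{eq:chebyshev} is needed here. If the regression vectors are the unit vectors of $\R^p$ and the rows of a Hadamard matrix, then the unit vectors form a greedy sequence with efficiency $1/p$.

For the monomials a greedy sequence is a Leja sequence: $z_0$ is arbitrary, and $z_j$ maximizes $\prod_{i<j}|x-z_i|$. The logarithmic energy of a set of points is $-\sum_{i\ne k}\log|z_i-z_k|=-2\log D$. On $[-1,1]$ its minimum over $p$ points is $p^2\log2-p\log p+O(p)$ \citep{brauchart2024}. Taking logarithms in Theorem~\ref{th:saturated} gives the following.

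\begin{corollary}
\label{cor:leja}
On any compact subset of $\R$ with at least $p$ points, the logarithmic energy of the first $p$ Leja points exceeds the minimal energy of $p$ points by at most $2(p-1)\log2$. On $[-1,1]$ it equals $p^2\log2-p\log p+O(p)$.
\end{corollary}

Hadamard's inequality bounds the excess only by $p\log p$, which is the full size of the second term.

\section{Efficiency for Small Proportions}
\label{sec:efficiency}

For light tails and small $\alpha$ more can be said. Consider polynomial regression with a log-concave density. Neither the efficiencies nor the construction are affected by an increasing affine transformation of the covariate. We may therefore standardize it so that its $(\alpha/p)$- and $(1-\alpha/p)$-quantiles are $-1$ and $1$.

Without a bound, the $D$-optimal design on $[-1,1]$ puts equal weights on $\pm1$ and on the $q-1$ zeros of the derivative of the $q$th Legendre polynomial \citep{guest1958,hoel1958}. Let $\xi^L$ consist of the two tail blocks and of $q-1$ intervals of probability $\alpha/p$ centered at these zeros. This follows the idea of \cite{deldossi2022} to select units close to the support of a classical optimal design.

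\begin{theorem}
\label{th:small}
In polynomial regression of fixed degree $q$, the following statements hold as $\alpha\to0$, uniformly over all log-concave densities.
\begin{itemize}
\item[(i)] $\liminf\eff(\xi^G)\ge1/4$, and $\eff(\xi^G)\to1$ if $q\le2$.
\item[(ii)] The intervals of $\xi^L$ are eventually disjoint, and $\eff(\xi^L)\to1$.
\end{itemize}
\end{theorem}

Whenever the intervals of $\xi^L$ are disjoint, one may compare two determinants and keep the better of $\xi^G$ and $\xi^L$. The resulting design has the guarantee of Theorem~\ref{th:main}, and it is asymptotically optimal for log-concave densities.

\begin{example}[exponential distribution]
\label{ex:exponential}
Let $q=2$ and let the covariate be exponential. Then $\eff(\xi^G)\to1$ by Theorem~\ref{th:small}. The standardization maps the median to a point that tends to $-1$. The rule with one third of the subsample around the median therefore tends to a design supported on $\{-1,1\}$, and its efficiency tends to $0$. Symmetry cannot simply be dropped for that rule.
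\end{example}

\begin{example}[cubic regression]
\label{ex:cubic}
Let $q=3$ and let the density be log-concave. By the proof of Theorem~\ref{th:small}, the standardized blocks of $\xi^G$ concentrate at $1$, $-1$, $0$ and one of the points $\pm1/\sqrt3$. The squared Vandermonde determinant of these points is $16/27$. For the optimal points $\pm1,\pm1/\sqrt5$ it is $4096/3125$. Hence $\eff(\xi^G)\to(3125/6912)^{1/4}\approx0.82$.
\end{example}

\section{Concluding Remarks}
\label{sec:discussion}

We have seen that IBOSS extends to polynomial regression of any degree, with one interval per parameter. Under Assumption~\ref{ass:model} the loss relative to the $D$-optimal subsampling design is bounded by an absolute constant. Beyond the linear case such a bound requires the values of the covariate and not only their ranks.

The greedy design does not replace numerical optimization when an efficiency close to one is required for a fixed degree. It can serve as a starting design, and any ascent method will preserve its guarantee. The exact worst-case efficiency remains open for $q\ge3$, and for $q=2$ without symmetry. We expect it to be considerably larger than the bound in Theorem~\ref{th:main}. Heteroscedastic models are covered here only in the saturated case, because the proof for blocks uses the unimodality of $|r_j|$ between earlier blocks.

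\appendix
\section{Proofs}

We begin with two lemmas on complete Chebyshev systems and one on the construction. The first two need no continuity. Part (i) of the first lemma is a classical oscillation property \citep[see][]{zielke1979}. For polynomials, part (ii) amounts to the inequality of \citet[Lemma~IV]{erdos1940}, which says that two adjacent Lagrange polynomials sum to at least one between their nodes. We prove both parts in the generality needed.

\begin{lemma}
\label{lem:alternation}
Let $v_0=1,v_1,\dots,v_{m-1}$ be a complete Chebyshev system on $\Omega$, and let $x_0<\dots<x_m$ be points of $\Omega$. Put $\Delta_ih=h(x_{i+1})-h(x_i)$.
\begin{itemize}
\item[(i)] There is no $h$ in the span of the system for which $\Delta_0h,\dots,\Delta_{m-1}h$ are non-zero and alternate in sign.
\item[(ii)] Let $d_i>0$ be the determinant of the system at the $m$ points other than $x_i$, and let $d_{-1}=d_{m+1}=0$. Then $d_i\le d_{i-1}+d_{i+1}$ for $i=0,\dots,m$.
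\end{itemize}
\end{lemma}

\begin{proof}
We show by induction on $m$ that there are $\sigma_0,\dots,\sigma_{m-1}>0$ with
\begin{equation}
\label{eq:alternation}
\sum_{i=0}^{m-1}(-1)^i\sigma_i\,\Delta_ih=0\qquad\text{for all $h$ in the span.}
\end{equation}
This is clear for $m=1$. For $m\ge2$ apply the hypothesis to $x_0,\dots,x_{m-1}$ and to $x_1,\dots,x_m$. We obtain functionals
\[
\Lambda'=\sum_{i=0}^{m-2}(-1)^i\sigma_i'\Delta_i ,
\qquad
\Lambda''=\sum_{i=1}^{m-1}(-1)^{i-1}\sigma_i''\Delta_i
\]
with positive $\sigma_i',\sigma_i''$ which annihilate $v_0,\dots,v_{m-2}$. A functional on $m$ points with this property is a multiple of the determinant of $v_0,\dots,v_{m-2},h$ at these points. By \eqref{eq:chebyshev}, this determinant has a positive coefficient at the largest point and is positive for $h=v_{m-1}$. In both $\Lambda'$ and $\Lambda''$ the coefficient at the largest point has the sign $(-1)^m$. Hence $c=\Lambda'(v_{m-1})/\Lambda''(v_{m-1})$ is positive, and $\Lambda'-c\Lambda''$ yields \eqref{eq:alternation}.

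Part (i) follows at once. For (ii) put $\sigma_{-1}=\sigma_m=0$. The coefficient of $h(x_i)$ in \eqref{eq:alternation} has absolute value $\sigma_{i-1}+\sigma_i$. The linear dependence between the $m+1$ evaluations is unique up to a factor. By Cramer's rule, $d_i$ is therefore proportional to $\sigma_{i-1}+\sigma_i$, which gives (ii).
\end{proof}

Now let $u_0,\dots,u_q$ be any complete Chebyshev system on $\Omega$, and let $z_0,\dots,z_q\in\Omega$ be distinct. Let $U_j$ be obtained from $u_j$ by subtracting the linear combination of $u_0,\dots,u_{j-1}$ which makes it vanish at $z_0,\dots,z_{j-1}$. For $y=(y_1,\dots,y_m)$ we write $y^{(i)}$ for $y$ without its $i$th entry. The second lemma exchanges $z_j$ for one of its two neighbors in $y$.

\begin{lemma}
\label{lem:exchange}
Let $0\le j\le q$ and $m=p-j$. Let $y_1<\dots<y_m$ be points of $\Omega$, and let $l\in\{0,\dots,m\}$ be such that $y_i\le z_j$ for $i\le l$ and $y_i\ge z_j$ for $i>l$. Then
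\[
|U_j(z_j)|\,D(z_0,\dots,z_{j-1},y)
\le\sum_{i\in\{l,l+1\}\cap\{1,\dots,m\}}|U_j(y_i)|\,D(z_0,\dots,z_j,y^{(i)}) .
\]
\end{lemma}

\begin{proof}
If $y$ contains one of $z_0,\dots,z_{j-1}$, the left side is zero. If it contains $z_j$, then $z_j$ is $y_l$ or $y_{l+1}$, and the corresponding term equals the left side. We exclude these cases.

Let $\Omega'=\Omega\setminus\{z_0,\dots,z_{j-1}\}$, and let $x_0<\dots<x_k$ be points of $\Omega'$, where $k<m$. By column operations, the determinant of $u_0,\dots,u_{j+k}$ at $z_0,\dots,z_{j-1},x_0,\dots,x_k$ equals
\begin{equation}
\label{eq:factorization}
\det\bigl(u_a(z_i)\bigr)_{i,a<j}\cdot\det\bigl(U_{j+a}(x_i)\bigr)_{i,a\le k}.
\end{equation}
By \eqref{eq:chebyshev}, both determinants of the functions $u_a$ have the sign of the Vandermonde determinant of their arguments. Thus the last determinant in \eqref{eq:factorization} has the sign $\prod_is(x_i)$, where $s(x)$ is the sign of $\prod_{t<j}(x-z_t)$. For $k=0$ this shows that $U_j$ has the sign $s$. Consequently $v_a=U_{j+a}/U_j$, $a=0,\dots,m-1$, is a complete Chebyshev system on $\Omega'$ with $v_0=1$. Moreover, for points of $\Omega'$,
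\[
D(z_0,\dots,z_{j-1},x_1,\dots,x_m)=C\,\bigl|\det\bigl(v_a(x_i)\bigr)\bigr|\prod_{i=1}^m|U_j(x_i)|
\]
with a constant $C>0$. Apply Lemma~\ref{lem:alternation}(ii) to the $m+1$ points $y_1,\dots,y_m,z_j$ at the position of $z_j$, and multiply by $C\,|U_j(z_j)|\prod_i|U_j(y_i)|$.
\end{proof}

By a \emph{gap} at step $j$ we mean a connected component of $J\setminus(B_0\cup\dots\cup B_{j-1})$.

\begin{lemma}
\label{lem:construction}
Under Assumption~\ref{ass:model}, for $j=2,\dots,q$, the residual $r_j$ exists, is unique, and has no zero in any gap. A maximizing block $B_j$ exists, and $\gamma_j>0$. Further,
\begin{equation}
\label{eq:gap}
\int r_j^2\diff\eta\le\gamma_j^2
\end{equation}
for every measure $\eta\le\mu$ of mass at most one which is concentrated on a single gap at step $j$.
\end{lemma}

\begin{proof}
By induction, each $L_i$ with $i<j$ is the integral with respect to a non-zero positive measure on $B_i$. List the blocks from left to right. Then $\det(L_i(f_k))_{i,k<j}$ is an integral of determinants of the form \eqref{eq:chebyshev}, and it is positive. Hence \eqref{eq:residual} has a unique solution.

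By \eqref{eq:residual} and continuity, $r_j$ has a zero in each of the $j$ blocks. Call these zeros $t_1<\dots<t_j$. Then $r_j(x)$ is a positive multiple of the determinant of $f_0,\dots,f_j$ at $t_1,\dots,t_j,x$, so it has the sign of $\prod_i(x-t_i)$. Since $B_0$ and $B_1$ are tails, each gap lies in one of the intervals $(t_i,t_{i+1})$.

Suppose that such an interval contains points $x'<x''<x'''$ with $|r_j(x'')|<\min(|r_j(x')|,|r_j(x''')|)$. Take these three points, the points $t_1$ and $t_j$, and one point from each of the other $j-2$ intervals. On these $j+3$ points the successive differences of $r_j$ alternate strictly in sign. This contradicts Lemma~\ref{lem:alternation}(i) with $m=j+1$. Hence, within a gap, all sets $\{|r_j|>s\}$ and $\{|r_j|\ge s\}$ are intervals.

If a gap has mass at most one, let $B$ be the whole gap. Otherwise there are a level $s$ and an interval $B$ of mass one with $\{|r_j|>s\}\subseteq B\subseteq\{|r_j|\ge s\}$ within the gap. This follows from the continuity of $\mu$ in case (a). In case (b) it holds because a unit of mass consists of exactly $\alpha n/p$ points. In either situation $\mu|_B$ maximizes $\int r_j^2\diff\eta$ over all $\eta\le\mu$ on the gap with mass at most one.

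There are finitely many gaps, so $B_j$ exists and \eqref{eq:gap} holds. As $\mu(J)=p/\alpha>j$, some gap has positive mass, and $\gamma_j>0$.
\end{proof}

We will repeatedly use the Cauchy--Binet formula. For $\mathbf u=(u_0,\dots,u_q)^\top$ and a finite measure $\nu$ for which $\mathbf u$ is square integrable, it reads
\begin{equation}
\label{eq:cauchy-binet}
\det\int\mathbf u\mathbf u^\top\diff\nu
=\int_{y_1<\dots<y_p}D(y)^2\,\nu(\diff y_1)\cdots\nu(\diff y_p).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:ranks}]
Divide $(0,1)$ into $\lfloor1/\alpha\rfloor\ge1/(2\alpha)$ intervals of equal length. This length is at least $\alpha$, and one of the intervals, $W$ say, satisfies $\int_W\pi\le2\alpha^2$. Let the quantile function $Q$ of the covariate be $0$ to the left of $W$, be $1$ to the right of $W$, and increase linearly from $0$ to $1$ on $W$. The design of the rule is the image of $\pi(u)\diff u$ under $Q$. It has mass at most $2\alpha^2$ on $(0,1)$.

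In an increasing $p$-tuple of points of $[0,1]$ the inner $p-2$ points lie in $(0,1)$, and the Vandermonde determinant is at most one. By \eqref{eq:cauchy-binet}, the information matrix of the rule has determinant at most $\alpha^2(2\alpha^2)^{p-2}$. Uniform subsampling from $W$ gives the determinant $\alpha^ph_q$, where $h_q>0$ is the determinant of the $p\times p$ Hilbert matrix. The ratio is at most $(2\alpha)^{q-1}/h_q$.

Finally, replace $Q(u)$ by $Q(u)+\delta u$. This distribution has a density, and both determinants are continuous in $\delta$. For small $\delta>0$ the claim follows with $C_q=(2^q/h_q)^{1/p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $r_0=1$ and $r_1=f_1-L_0(f_1)$, so that \eqref{eq:residual} holds for all $j$. Put $\gamma_j=|L_j(r_j)|$ for $j=0,1$. For $j\ge2$ this identity follows from \eqref{eq:functional}, because $r_j$ has constant sign on $B_j$. By the Cauchy--Schwarz inequality,
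\begin{equation}
\label{eq:cs}
L_j(h)^2\le\int_{B_j}h^2\diff\mu ,\qquad j=0,\dots,q .
\end{equation}

\emph{Reduction to one functional per block.}
Let $S=B_0\cup\dots\cup B_q$, and let $\eta$ be the restriction of $(p/\alpha)\xi^*$ to $J\setminus S$. Then $\eta\le\mu$, and $\eta$ has mass at most $p$. Define
\[
\A=\int_S\f\f^\top\diff\mu,\qquad
\GG=\sum_{j=0}^qL_j(\f)L_j(\f)^\top,\qquad
\N=\int\f\f^\top\diff\eta .
\]
The matrix $\GG$ is non-singular by the first argument in the proof of Lemma~\ref{lem:construction}. In the Loewner order we have $\GG\le\A$ by \eqref{eq:cs}. Also $\A\le(p/\alpha)\M(\xi^G)$ and $(p/\alpha)\M(\xi^*)\le\A+\N$. Therefore
\begin{equation}
\label{eq:reduction}
\frac{\det\M(\xi^*)}{\det\M(\xi^G)}
\le\det\bigl(\mathbf I+\N^{1/2}\A^{-1}\N^{1/2}\bigr)
\le\frac{\det(\GG+\N)}{\det\GG}.
\end{equation}

\emph{Contraction of the blocks.}
Choose any points $z_j\in B_j$, and let $\Omega=(J\setminus S)\cup\{z_0,\dots,z_q\}$. Define $u_k=f_k$ on $J\setminus S$ and $u_k(z_j)=L_j(f_k)$. For increasing points of $\Omega$, the rows in \eqref{eq:chebyshev} are integrals of $(f_k)$ with respect to non-zero positive measures on disjoint, increasingly ordered sets. By multilinearity, $u_0,\dots,u_q$ is a complete Chebyshev system on $\Omega$. Its functions $U_j$ are given by $U_j=r_j$ on $J\setminus S$ and $U_j(z_i)=L_i(r_j)$. In particular, $|U_j(z_j)|=\gamma_j>0$. With
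\[
\nu=\eta+\sum_{j=0}^q\delta_{z_j}
\]
we have $\GG+\N=\int\mathbf u\mathbf u^\top\diff\nu$ and $\det\GG=D(z_0,\dots,z_q)^2$.

\emph{Slicing.}
The mass $|\nu|$ of $\nu$ is at most $2p$. Let $Q$ be the quantile function of $\nu$ on $(0,|\nu|)$. For $c=1,\dots,2p$ let $\nu_c$ be the image under $Q$ of Lebesgue measure on $(c-1,c)\cap(0,|\nu|)$. The slices $\nu_c$ have mass at most one, sum to $\nu$, and are weakly ordered from left to right.

The function $Q$ equals $z_j$ on an open interval of length one. The closure of this interval contains an integer $c(j)$. Hence
\begin{equation}
\label{eq:sides}
\nu_c\text{ is concentrated on }
\begin{cases}
(-\infty,z_j]&\text{if }c\le c(j),\\
[z_j,\infty)&\text{if }c>c(j).
\end{cases}
\end{equation}
We claim that
\begin{equation}
\label{eq:slice}
\int U_j^2\diff\nu_c\le\gamma_j^2\qquad\text{for all $j$ and $c$.}
\end{equation}

First let $j\le1$. We have $r_0=1=\gamma_0$. Since $f_1$ is increasing, $r_1$ is negative and increasing to the left of $B_0$, so $|r_1|\le\gamma_1$ between $B_1$ and $B_0$. Together with \eqref{eq:cs} and $U_1(z_0)=0$ this gives $|U_j|\le\gamma_j$ on all of $\Omega$, and \eqref{eq:slice} follows.

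Now let $j\ge2$. Write $\nu_c=\eta_c+\sum_i\theta_i\delta_{z_i}$ with $\eta_c\le\eta$ and $0\le\theta_i\le1$. As $U_j$ vanishes at $z_0,\dots,z_{j-1}$, inequality \eqref{eq:cs} gives
\[
\int U_j^2\diff\nu_c\le\int r_j^2\diff\tilde\eta,
\qquad\text{where}\quad
\tilde\eta=\eta_c+\sum_{i\ge j}\theta_i\,\mu|_{B_i}.
\]
The measure $\tilde\eta$ is bounded by $\mu$ and has mass at most one. By \eqref{eq:sides} it lies entirely on one side of each of $B_0,\dots,B_{j-1}$, and hence in a single gap at step $j$. Now \eqref{eq:gap} proves \eqref{eq:slice}.

\emph{Exchange.}
For $j=0,\dots,q$, $m=p-j$ and $1\le c_1\le\dots\le c_m\le2p$ put
\[
T_j(c_1,\dots,c_m)=\int_{y_1<\dots<y_m}D(z_0,\dots,z_{j-1},y)^2\,
\nu_{c_1}(\diff y_1)\cdots\nu_{c_m}(\diff y_m).
\]
Let $\tau_j$ be the maximum of $T_j$ over these tuples, and let $\tau_p=\det\GG$.

Fix a tuple, and let $l$ be the number of indices $i$ with $c_i\le c(j)$. By \eqref{eq:sides}, Lemma~\ref{lem:exchange} applies with this same $l$ for almost all $y$. Squaring gives
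\[
\gamma_j^2\,D(z_0,\dots,z_{j-1},y)^2\le2\sum_iU_j(y_i)^2\,D(z_0,\dots,z_j,y^{(i)})^2 ,
\]
where the sum has at most two terms. In the $i$th term we drop the order restrictions on $y_i$ and keep the other variables ordered. Integration over $y_i$ contributes at most $\gamma_j^2$ by \eqref{eq:slice}, and the remaining integral is at most $\tau_{j+1}$. Hence $\tau_j\le4\tau_{j+1}$.

The points $z_0$ and $z_1$ are the largest and the smallest point of $\Omega$. So we may take $l=m$ for $j=0$ and $l=0$ for $j=1$. For $j=q$ we have $m=1$. In these cases the sum in Lemma~\ref{lem:exchange} has a single term, and $\tau_j\le\tau_{j+1}$. Altogether,
\[
\tau_0\le4^{\max(q-2,0)}\det\GG .
\]

\emph{Counting.}
Insert $\nu=\sum_c\nu_c$ into \eqref{eq:cauchy-binet}. Since the slices are ordered, only non-decreasing tuples $(c_1,\dots,c_p)$ contribute. There are $\binom{3p-1}{p}$ of them, so
\[
\det(\GG+\N)\le\binom{3p-1}{p}\tau_0 .
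\]
With \eqref{eq:reduction} this proves the first inequality of the theorem. The second follows from $\binom{3p-1}{p}<\binom{3p}{p}\le(27/4)^p$, where the last bound holds because $\binom{3p}{p}(1/3)^p(2/3)^{2p}\le1$.
\end{proof}

For Theorem~\ref{th:low} we need a comparison of variances.

\begin{lemma}
\label{lem:variance}
Let $0\le V\le V'$ be square integrable random variables which vanish outside an event $H$ of probability $w\in(0,1)$. Then
\[
\Var V\le\kappa(w)\Var V',\qquad\kappa(w)=\frac{(2-w)^2}{4(1-w)}\ge1 .
\]
\end{lemma}

\begin{proof}
Let $K=\{V>\E V\}\subseteq H$. We may assume that $t=\Prob(K)>0$. For $Z=V'\ind_K$ we have $(Z-V)(V-\E V)\ge0$. Hence $\Cov(V,Z-V)\ge0$ and $\Var V\le\Var Z$. With $d=\E(V'\mid K)$ and $v=\E((V'-d)^2\ind_K)$ we have $\Var Z=v+t(1-t)d^2$, whereas
\[
\Var V'\ge\min_c\E\bigl((V'-c)^2\ind_{K\cup H^c}\bigr)=v+\frac{t(1-w)}{t+1-w}\,d^2 .
\]
The claim follows from $(1-t)(t+1-w)\le(2-w)^2/4$.
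\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Let $T=X$ in (i) and $T=X^2$ in (ii), and let $Q$ be the quantile function of $T$. For $U$ uniform on $(0,1)$ and $\theta\in[0,1]$ put
\[
T_\theta=
\begin{cases}
Q(\alpha U)&\text{if }U\le\theta,\\
Q(1-\alpha+\alpha U)&\text{if }U>\theta .
\end{cases}
\]
This describes the design which takes the share $\theta$ from the lower tail of $T$ and the rest from the upper tail. Its information matrix has determinant $\alpha^2\Var T_\theta$ in (i) and $\alpha^3\E T_\theta\Var T_\theta$ in (ii). The greedy design corresponds to $\theta=w$, where $w=1/2$ in (i) and $w=1/3$ in (ii).

By \citet[Theorem~3.1 and Corollary~3.3]{reuter2023}, a $D$-optimal design accepts exactly the units in two tails in case (i). In case (ii) it accepts exactly the units in two symmetric tails and a possibly empty symmetric central interval. It is therefore of the above form for some $\theta$.

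Let $\theta<w$, $H=\{U\le w\}$ and $\bar t=\E(T_w\mid H^c)$. Then $T_\theta=T_w$ on $H^c$ and $T_w\le T_\theta\le\bar t$ on $H$. Put $V=(\bar t-T_\theta)\ind_H$ and $V'=(\bar t-T_w)\ind_H$. With $v_0=\E((T_w-\bar t)^2\ind_{H^c})$ we have
\[
\Var T_\theta=v_0+\Var V,\qquad\Var T_w=v_0+\Var V' .
\]
Lemma~\ref{lem:variance} gives $\Var T_\theta\le\kappa(w)\Var T_w$. By reflection, $\Var T_\theta\le\kappa(1-w)\Var T_w$ for $\theta>w$. As $\kappa(1/2)=9/8$, part (i) follows.

For (ii) we must show that the ratio of the determinants is at most $3/2$. If $\theta>1/3$, then $\E T_\theta\le\E T_w$, and the ratio is at most $\kappa(2/3)=4/3$. If $\theta<1/3$, put $e=\E V$ and $d=\E(V'-V)=\E T_\theta-\E T_w$. Since $T\ge0$, we have $e+d\le\bar t/3$ and $\E T_w\ge2\bar t/3$. There are two cases.

If $d\le e$, then $d\le\bar t/6$. The ratio of the means is at most $5/4$, and that of the variances is at most $\kappa(1/3)=25/24$. The product is less than $3/2$.

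If $d>e$, the ratio of the means is at most $3/2$. The Cauchy--Schwarz inequality gives $\Var(V'-V)\ge3d^2-d^2$, and $\Cov(V,V'-V)\ge-ed$. Hence $\Var V'-\Var V\ge2d(d-e)>0$, and the ratio of the variances is at most one. This proves (ii).

It remains to show sharpness for $\alpha\le3/4$. For (i) let $T$ take the values $-1$, $1/3$ and $3$ with probabilities $3\alpha/4$, $1-\alpha$ and $\alpha/4$. Then $\Var T_{3/4}=3$ and $\Var T_{1/2}=8/3$. For (ii) let $T$ take the values $0$, $1$ and $\epsilon^{-2/3}$ with probabilities $1-\alpha$, $\alpha(1-\epsilon)$ and $\alpha\epsilon$. As $\epsilon\to0$ we have $\E T_0\to1$ and $\E T_{1/3}\to2/3$, while both variances are asymptotically equal to $\epsilon^{-1/3}$. In both examples, replacing $Q(u)$ by $Q(u)+\delta u$ produces a density and changes the moments arbitrarily little. In (ii) we take $X=\pm\sqrt T$ with an independent symmetric sign.
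\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:saturated}]
The points of a greedy sequence are distinct, and $z_j$ maximizes $|U_j|$ by \eqref{eq:factorization}. Let $D_j$ be the supremum of $D(z_0,\dots,z_{j-1},y)$ over $y\in\Omega^{p-j}$. Lemma~\ref{lem:exchange} gives $D_j\le2D_{j+1}$ for $j<q$, and $D_q=D(z_0,\dots,z_q)$ by the choice of $z_q$. This proves the inequality.

For sharpness let $R>2$, $y_0=0$, and
\[
y_{l+1}=R^{l+1},\qquad z_l=y_{l+1}/2,\qquad l=0,\dots,q-1 .
\]
Let $\Omega$ consist of these points, and put $z_q=0$ and $b_j=\prod_{i<j}z_i$. Define $\omega(0)=1$ and $\omega(x)=b_l/\prod_{i<l}(x-z_i)$ for $x\in\{z_l,y_{l+1}\}$. Then $U_j(x)=\omega(x)\prod_{i<j}(x-z_i)$.

In passing from $j$ to $j+1$, the ratio $|U_j(x)|/b_j$ is multiplied by $|x-z_j|/z_j$. For $x\in\{z_l,y_{l+1}\}$ this factor is at least one if $j<l$ and at most one if $j\ge l$. So the ratio is largest at $j=l$, where it equals one. For $x=0$ it always equals one. Hence $z_0,\dots,z_q$ is a greedy sequence with $D(z_0,\dots,z_q)=\prod_{j=0}^qb_j$. As $R\to\infty$,
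\[
D(y_0,\dots,y_q)
=\prod_{l=0}^{q-1}b_l\,\frac{\prod_{i\le l}(y_{l+1}-y_i)}{\prod_{i<l}(y_{l+1}-z_i)}
\sim\prod_{l=0}^{q-1}b_l\,y_{l+1}
=2^q\prod_{j=0}^qb_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
Consider any sequence $\alpha\to0$ together with any sequence of standardized log-concave densities, and put $\rho=\alpha/(p-\alpha)$. The survival function of a log-concave density is log-concave. Since $\mu([1,\infty))=1$ and $\mu([-1,\infty))=1/\rho$, we obtain
\[
\mu([x,\infty))\le\rho^{(x-1)/2}\ \text{ for }x\ge1,
\qquad
\mu([x,\infty))\ge\rho^{(x-1)/2}\ \text{ for }|x|\le1 .
\]
The mirror images of these bounds hold for the lower tail.

By the upper bounds, $\mu|_{B_0}$ and $\mu|_{B_1}$ converge to $\delta_1$ and $\delta_{-1}$ together with all moments. Moving the mass of $\xi^*/\alpha\le\mu/p$ outside $[-1,1]$ to $\pm1$ thus changes its moments by $o(1)$. Hence $\limsup\det(\M(\xi^*)/\alpha)$ is at most the determinant of the classical $D$-optimal design on $[-1,1]$.

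The density $g$ of $\mu$ is unimodal, so $2g(x)\ge\min\{\mu([-1,x]),\mu([x,1])\}$ for $|x|<1$. By the lower bounds, $g\to\infty$ locally uniformly on $(-1,1)$. An interval of mass at most one which meets a fixed compact subset of $(-1,1)$ therefore has length $o(1)$. It follows that the intervals of $\xi^L$ are eventually disjoint and that $\M(\xi^L)/\alpha$ converges to the information matrix of the classical optimal design. This proves (ii).

For (i) put $z_0=1$ and $z_1=-1$. Passing to subsequences, we show by induction on $j\ge2$ that $\mu(B_j)\to1$ and that $B_j$ shrinks to a maximizer $z_j$ of $|\omega_j|$ on $[-1,1]$, where $\omega_j(x)=\prod_{i<j}(x-z_i)$.

After normalizing each $L_i$ to mass one, the linear system \eqref{eq:residual} converges to the non-singular system of interpolation at $z_0,\dots,z_{j-1}$. Hence $r_j\to\omega_j$ uniformly on $[-1,1]$. The maximizers of $|\omega_j|$ are interior points different from the $z_i$. An interval of mass one around such a point is eventually a candidate for $B_j$, so $\liminf\gamma_j\ge\max|\omega_j|$. As $B_j\subseteq[-1,1]$ and $\mu(B_j)\le1$, this forces $\mu(B_j)\to1$, and $B_j$ contains a point at which $|\omega_j|$ is within $o(1)$ of its maximum. Along a subsequence these points converge to a maximizer $z_j$, and $B_j$ shrinks to it.

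Thus every subsequence has a further subsequence along which $\M(\xi^G)/\alpha$ converges to the information matrix of the uniform design on a Leja sequence in $[-1,1]$. The classical optimal design is uniform on $p$ points, so Theorem~\ref{th:saturated} bounds the limiting efficiency from below by $1/4$. For $q\le2$ the Leja points are $1,-1$ or $1,-1,0$, and these are optimal.
\end{proof}

\end{document}
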